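# Optimal Rates for Sequential Causal Inference under Dense Interference and Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Paschalidis, Daskalakis and Shah model the binary outcomes of $N$ units over $T$ time steps as a Markov chain of Ising models, with a known interaction matrix $\Gamma$ and rank-$k$ latent confounding. Under Dobrushin's condition, they estimate the parameters from one trajectory with squared error of order $k(N+T)\log T/(T\|\Gamma\|_F^2)$. On a $d$-regular network this is $d\varepsilon\log T$, where $\varepsilon=k(N+T)/(NT)$. We give an estimator that needs no Dobrushin condition, matches their bound for every $\Gamma$, and has error $O(\varepsilon)+\tilde O(d\varepsilon^2)$ on every $d$-regular network with $d\le N/(8k)$. The rate $\varepsilon$ is minimax optimal even without interference. It is thus attained, up to logarithms, on every such network for which the earlier bound is informative. The restriction on $d$ is sharp up to a constant factor. We also give a closed-form correction that, up to unavoidable terms, squares the earlier bound.

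## 1 Introduction

Much of causal inference is built on the premise that one unit's treatment and outcome have no bearing on another's. Epidemics, classrooms and markets break this premise. In observational data, the resulting interference must also be distinguished from confounding.

Take a population followed week by week during a vaccination campaign. If two colleagues fall ill in the same week, one may have infected the other, or both may have been exposed to the same unrecorded shock. The two explanations predict different effects of vaccination. They are harder to tell apart when each person has many contacts, because the average outcome among those contacts then fluctuates little.

Paschalidis, Daskalakis and Shah [1] formalize this setting with an Ising model for interference, a Markov term for persistence, and a low-rank external field for confounding. Their main theorem assumes that the interaction strength is at most $1-\rho$. It bounds the squared error of the maximum pseudo-likelihood estimator (MPLE), with probability $1-\delta$, by

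$$\rho^{-4}e^{O(B)}\,\frac{k(N+T)\log T+\log(1/\delta)}{T\|\Gamma\|_F^2},\tag{1}$$

where $B$ bounds the parameters. A $d$-regular network has $\|\Gamma\|_F^2=N/d$, so (1) charges a factor $d$ for each of the $k(N+T)$ latent parameters.

**Contributions.** We show that this multiplication can be avoided. Our results hold for general $\Gamma$ and any bounded interaction strength, and add no assumption on the latent factors or the treatments. The table specializes them to $d$-regular networks, with $B,\delta$ fixed and $\varepsilon=k(N+T)/(NT)$.

| Result | Squared error | Requirement |
|---|---|---|
| [1, Theorem 1] | $d\varepsilon\log T$ | Dobrushin's condition |
| Theorem 1 | $\varepsilon+d\varepsilon^2\log^5(NT)$ | $d\le N/(8k)$ |
| Theorem 2 (closed-form correction) | $\varepsilon+(d\varepsilon\log T)^2$ | none |
| Theorem 3 (lower bound) | $\Omega(\varepsilon)$ | none |
| Theorem 3 (lower bound) | $\Omega(1)$ | $k$ large cliques, $d=N/k-1$ |

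For example, if $N=T$, $k$ is fixed and $d\approx N^{0.9}$, the error falls from $N^{-0.1}\log N$ to the optimal $N^{-1}$.

Two ideas drive the proof. First, we compare two candidate parameters through pairwise residuals, in a subspace from which the difference of their latent fields has been removed. Second, we show that these residuals are conditional expectations of products of conditionally independent variables, at any temperature.

### 1.1 Related Works

**Causal Inference under Outcome Interference.** Markov random field models of outcome interference were proposed in [2] and analyzed with observed covariates in [3]. Our model, error metric and identification condition are those of [1], the closest work. We know of no earlier improvement of (1).

**Panel Data and Latent Confounding.** Armstrong, Weidner and Zeleneev [4] debias linear panel regressions with possibly weak factors. They assume strict exogeneity, which excludes lagged outcomes and neighbors' outcomes as regressors. Quadratic moment conditions are standard in linear spatial panels [5], and orthogonal moments are a standard remedy for incidental parameters [6]. Our pairwise residual is in the spirit of doubly robust odds-ratio estimation [7]. The loss in Theorem 2 is a covariate balancing loss [8], related to interaction screening [9].

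**Ising Models from a Single Sample.** This literature goes back to [10]. The works [11, 12] already dispense with Dobrushin's condition in non-sequential models, by conditioning on subsets of the spins. The general bound of [12] multiplies the metric entropy of the field class by an instance-dependent factor of at most $1/\|\Gamma\|_F^2$. That paper also obtains faster rates for regression on observed Gaussian features. Our fields are latent, and are arbitrary subject to the rank and entry bounds. Our noise representation is akin to the extractability studied in [13], and its proof is a low-activity induction of Kirkwood–Salsburg type [14].

## 2 Setup

Let $N,T\ge2$ and $1\le k\le\min(N,T)$. The matrices $X,Z\in\{-1,1\}^{N\times T}$ record outcomes and treatments, and $x_t$ is column $t$ of $X$. We condition on $Z$ and on the observed initial state $x_0$. The matrix $X_-$ has columns $x_0,\dots,x_{T-1}$.

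**Model.** The known matrix $\Gamma=[\gamma_{ij}]$ is symmetric, has zero diagonal, and satisfies $\max_i\sum_j|\gamma_{ij}|=1$. In particular $\|\Gamma\|_{\rm op}\le1$. For $\theta=(A,\beta,\xi,\eta)$, the outcomes form a Markov chain with

$$p_\theta(x_t\mid x_{t-1})\propto\exp\Big(\sum_i(A_{it}+\beta Z_{it}+\eta x_{i,t-1})x_{it}+\xi\sum_{i<j}\gamma_{ij}x_{it}x_{jt}\Big).\tag{2}$$

We observe one trajectory drawn under $\theta^*$. Following [1], the size of $v=(A_v,\beta_v,\xi_v,\eta_v)$ is measured by the squared norm

$$\|v\|_\star=\frac{\|A_v\|_F^2}{NT}+\beta_v^2+\xi_v^2+\eta_v^2 .$$

**Causal Estimands.** The generalized treatment effect $\mathrm{GTE}_\theta(Z_1,Z_0)$ is the expectation of $(NT)^{-1}\sum_{i,t}x_{it}$ under (2) with treatments $Z_1$, minus the same expectation with $Z_0$.

**Conditions for Estimation.** Fix $B\ge1$.

**Assumption 1.** $\operatorname{rank}(A^*)\le k$.

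**Assumption 2.** The entries of $A^*$ and the scalars $\beta^*,\xi^*,\eta^*$ lie in $[-B,B]$.

Let $\Theta$ be the set of parameters satisfying these two conditions.

**Assumption 3.** For a constant $c$ and all $v=\theta-\theta^*$ with $\theta\in\Theta$,
$$\|A_v+\beta_vZ\|_F^2\ge e^{-cB}\big(\|A_v\|_F^2+NT\beta_v^2\big).$$

These are the assumptions of [1], with $|\xi^*|\le1-\rho$ relaxed to $|\xi^*|\le B$.

**Notation.** We write $a\lesssim b$ for $a\le e^{O(B)}b$, where the implied constant depends at most on $c$. For $\delta\in(0,1/2)$, put

$$n=k(N+T),\qquad h=n+\log\tfrac1\delta,\qquad H=n\log T+\log\tfrac1\delta,\qquad L=\log\tfrac{NT}\delta .$$

Then $2\le L\le h\le2H\le2nL$. Let $\Gamma_i$ be the rows of $\Gamma$ and $\sigma_1\ge\sigma_2\ge\cdots$ its singular values. Put

$$F=\|\Gamma\|_F^2\le N,\qquad F_k=\sum_{j>4k}\sigma_j^2\ge F-4k,\qquad g=\max_i\|\Gamma_i\|_2\le1 .$$

In this notation, (1) has order $H/(TF)$. Finally, $W^\circ$ is the matrix $W$ with its diagonal set to zero, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

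## 3 Main Results: Learning Algorithm, Guarantees

**Residuals.** The matrix of local fields is linear in $\theta$:
$$M(\theta)=A+\beta Z+\xi\Gamma X+\eta X_- .$$
Flipping $x_{it}$, or both $x_{it}$ and $x_{jt}$ with $i\ne j$, multiplies (2) by

$$e_{it}=\exp(-2x_{it}M_{it}(\theta)),\qquad e_{ijt}=e_{it}e_{jt}\exp(4\xi\gamma_{ij}x_{it}x_{jt}),$$

respectively. Define the single-site and pairwise residuals

$$\Psi_{it}(\theta)=\tfrac12x_{it}(1+e_{it}),\qquad \Psi_{ijt}(\theta)=\tfrac14x_{it}x_{jt}(1+e_{it}+e_{jt}+e_{ijt}).$$

Both are inverse-probability weighted signs with mean zero under $\theta$. We write $\Psi(\theta)$ for the $N\times T$ matrix $[\Psi_{it}(\theta)]$. For symmetric $W$, let

$$Q_W(\theta)=\sum_t\sum_{i\ne j}W_{ij}\Psi_{ijt}(\theta),\qquad \dot Q_W(\theta;v)=\tfrac{d}{ds}Q_W(\theta+sv)\big|_{s=0}.$$

**The Estimator.** Let $\Delta\supseteq\Theta-\Theta$ be defined like $\Theta$, with $(2k,2B)$ in place of $(k,B)$. Put
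$$r(v)=\|M(v)\|_F^2+TF\xi_v^2 .$$

Suppose $F_k>0$. Choose a sign $\varsigma$ and an index $m>2k$ to maximize $(m-2k)(\lambda_m)_+^2$, where $\lambda_m$ is the $m$th largest eigenvalue of $\varsigma\Gamma$. Let $\Pi$ be the orthogonal projection onto $m$ leading eigenvectors of $\varsigma\Gamma$. Define $\mu=\max_i\sqrt{\Pi_{ii}}$ and

$$\mathcal W=\{\Pi-P:\ P\text{ an orthogonal projection},\ P\preceq\Pi,\ \operatorname{rank}P\le2k\}.$$

Let $C_0=e^{c_0B}$, with $c_0$ a sufficiently large universal constant. The set $\mathcal C$ consists of all $\theta\in\Theta$ that satisfy the following for every $v\in\Delta$ and $W\in\mathcal W$:

$$|\langle M(v),\Psi(\theta)\rangle|\le C_0\min\Big\{\sqrt{h(h+NT\|v\|_\star)},\ \sqrt{H(H+r(v))}\Big\},\tag{T1}$$

$$|Q_W(\theta)|\le C_0\,\mu nL,\tag{T2}$$

$$\big|\dot Q_W(\theta;v)+T\xi_v\langle W,\Gamma\rangle\big|\le C_0\,\mu L\sqrt{n(n+r(v))}\quad\text{if }WA_v=0,\tag{T3}$$

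$$\sum_{i,t}\big(|(W^\circ\Psi(\theta))_{it}|-C_0\mu\sqrt L\big)_+^2\le C_0\,\mu^2nL.\tag{T4}$$

If $F_k=0$, we impose only (T1) and read $1/F_k$ as $\infty$. The set $\mathcal C$ depends only on the data and on $\Gamma,k,B,\delta$. The estimator is any point of $\mathcal C$, or $0$ if $\mathcal C$ is empty.

**Theorem 1.** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, we have $\theta^*\in\mathcal C$, and every $\hat\theta\in\mathcal C$ satisfies*

$$\|\hat\theta-\theta^*\|_\star\lesssim\frac{k(N+T)+\log(1/\delta)}{NT}+R\qquad\text{and}\qquad(\hat\xi-\xi^*)^2\lesssim R,$$

*where*

$$R=\min\left\{\frac{H}{TF},\ \ g^2L^5\Big(\frac{k(N+T)}{TF_k}\Big)^2\right\}.$$

The proof is in Appendix A. Since $F\le N$, the first entry of the minimum recovers (1) without $\rho$. When $F\ge8k$, the second entry is, up to logarithms, the square of (1) times the further factor $g^2\le1$. For a $d$-regular graph, substituting $F=N/d$ and $g^2=1/d$ gives the following.

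**Corollary 1.** *Let $d\,\Gamma$ be the adjacency matrix of a $d$-regular graph with $d\le N/(8k)$. Let $\varepsilon=k(N+T)/(NT)$ and $\delta\ge e^{-n}$. Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_\star\lesssim\varepsilon+d\varepsilon^2L^5 .$$

The error is therefore $O(\varepsilon)$, with no logarithm, once $d\varepsilon\le L^{-5}$. If $T\ge N$, it is $O(\varepsilon L^5)$ for all $d\le N/(8k)$. If $k,\delta,a>0$ are fixed and $N^{1/2+a}\le T\le N$, the estimator is consistent for all $d\le N/(8k)$. By contrast, (1) gives consistency only when $d=o(T/\log T)$.

**A Closed-Form Correction.** Part of the gain needs only two optimizations of the same type as the MPLE, each minimizing a convex loss under rank and entry constraints. Let
$$\mathcal L(\theta)=\sum_{i,t}\big(\tfrac14e_{it}-\tfrac12x_{it}M_{it}(\theta)\big).$$

1. Compute a minimizer $\check\theta$ of $\mathcal L$ over $\Theta$.
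2. Let $\bar\xi$ be $\check\xi+Q_\Gamma(\check\theta)/(TF)$, clipped to $[-B,B]$.
3. Compute a minimizer $\bar\theta$ of $\mathcal L$ over $\{\theta\in\Theta:\xi=\bar\xi\}$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\|\bar\theta-\theta^*\|_\star\lesssim\frac h{NT}+\frac L{TF}+\Big(\frac H{TF}\Big)^2 .$$

The proof is in Appendix C.

**Lower Bounds.** Part (i) of the next theorem is the familiar low-rank lower bound, and part (ii) parallels [12, Theorem 3]. We prove all three parts in Appendix D.

**Theorem 3.** *Fix $Z$, $x_0$ and any estimator $\hat\theta$. For each statement below, there is a $\theta^*\in\Theta$ under which it holds with probability at least $1/7$.*

*(i) For any given $\Gamma$: $\ \|\hat\theta-\theta^*\|_\star\ge k(N+T)/(64NT)$.*

*(ii) For any given $\Gamma$: $\ (\hat\xi-\xi^*)^2\ge\frac1{36}\min\{1,1/(TF)\}$.*

*(iii) If $d\,\Gamma$ is the adjacency matrix of $k$ disjoint cliques of size $d+1=N/k$, with $d\ge16\log(6kT)$: $\ |\hat\xi-\xi^*|\ge1/4$.*

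These bounds apply within our assumptions. If $Z$ has squared Frobenius distance at least $NT/2$ from all matrices of rank at most $2k$, then Assumption 3 holds, with constant $1/8$, for every $\theta^*\in\Theta$.

Part (i) shows that the rate $\varepsilon$ is optimal. Part (ii) confirms the remark in [1] that some dependence on $1/\|\Gamma\|_F^2$ is necessary. In the setting of Corollary 1 with $N\asymp T$, we have $R=O(k^2L^5/(TF))$, so our rate for $\xi$ matches (ii) up to $k^2L^5$. Part (iii) shows that Corollary 1 fails at degree $N/k-1$, and that $F_k$ cannot be replaced by $F$ in Theorem 1.

**Estimating Causal Estimands.** Theorem 2 of [1] states that if $\theta$ and $\theta'$ both satisfy $|\xi|+|\eta|\le1-\kappa$, then
$$\big(\mathrm{GTE}_\theta(Z_1,Z_0)-\mathrm{GTE}_{\theta'}(Z_1,Z_0)\big)^2=O\big(\kappa^{-2}\|\theta-\theta'\|_\star\big).$$
Combining this with Theorem 1 gives the following.

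**Corollary 2.** *Let Assumptions 1–3 hold, with $|\xi^*|+|\eta^*|\le1-\kappa$ for some $\kappa\in(0,1)$. With probability at least $1-\delta$, the set $\mathcal C$ contains a point $\hat\theta$ with $|\hat\xi|+|\hat\eta|\le1-\kappa$, and every such point satisfies, for all $Z_0,Z_1$,*
$$\big(\mathrm{GTE}_{\hat\theta}(Z_1,Z_0)-\mathrm{GTE}_{\theta^*}(Z_1,Z_0)\big)^2\lesssim\kappa^{-2}\Big(\frac h{NT}+R\Big).$$

## 4 Limitations

Our guarantees concern new estimators, and we do not claim them for the MPLE. Like the theorem of [1], they assume exact solutions of non-convex problems. In particular, we give no polynomial-time method for finding a point of $\mathcal C$. The upper and lower bounds can differ polynomially on very irregular networks, and when $d\varepsilon\gg1$. Corollary 2 retains the weak-coupling condition of [1], although parameter estimation does not need it.

## 5 Conclusion

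On regular networks of a wide range of densities, the sequential Ising model with latent confounding can be learned at the same rate as a low-rank panel of independent outcomes. When $N$ and $T$ are comparable, this holds up to logarithms until the degree reaches order $N/k$. At that degree, the latent factors can imitate the interference.

## A Proof of Theorem 1

We use four lemmas. The first contains all the probability and is proved in Appendix B. The other three are deterministic. They reduce the problem to estimating $\xi$, compare $Q_W$ at two points of $\mathcal C$, and supply a $W$ that removes the latent fields.

Every $W\in\mathcal W$ is an orthogonal projection with $W\preceq\Pi$, so its rows have norm at most $\mu\le1$. Also $m=\operatorname{tr}\Pi\le\mu^2N$, which gives

$$1\le km\le\mu^2n.\tag{3}$$

**Lemma 1 (Bounds at the True Parameter).** *With probability at least $1-\delta$, we have $\theta^*\in\mathcal C$ and, for all $v\in\Delta$:*

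*(a) $r(v)\lesssim\|M(v)\|_F^2+H$;*

*(b) $NT\eta_v^2\lesssim\|A_v+\beta_vZ+\eta_vX_-\|_F^2+h$;*

*(c) $|Q_\Gamma(\theta^*)|\lesssim\sqrt{L(TF+L)}$ and $|\dot Q_\Gamma(\theta^*;v)+TF\xi_v|\lesssim\sqrt{H(H+r(v))}$.*

**Lemma 2 (Reduction to $\xi$).** *Suppose (b) holds. If $v\in\Theta-\theta^*$ satisfies*
$$\|M(v)\|_F^2\lesssim\sqrt{h(h+NT\|v\|_\star)}+NT\xi_v^2,$$
*then $\|v\|_\star\lesssim h/(NT)+\xi_v^2$.*

**Lemma 3 (Trapezoid Bound).** *Let $\theta,\theta'\in\Theta$ satisfy (T4), let $v=\theta'-\theta$, and let $W\in\mathcal W$. Then*
$$\Big|Q_W(\theta')-Q_W(\theta)-\tfrac12\big(\dot Q_W(\theta;v)+\dot Q_W(\theta';v)\big)\Big|\lesssim\mu\sqrt L\,(r(v)+n).$$

**Lemma 4 (Removing the Latent Field).** *Let $F_k>0$. For each $v\in\Delta$, some $W\in\mathcal W$ has $WA_v=0$ and $|\langle W,\Gamma\rangle|\ge\mu F_k/(2gL)$.*

*Proof of Theorem 1.* Work on the event of Lemma 1. Let $\hat\theta\in\mathcal C$ and $v=\hat\theta-\theta^*$. Local fields lie in $[-4B,4B]$, and on this interval $\partial\Psi_{it}/\partial M_{it}=-e_{it}\le-e^{-8B}$. Applying (T1) at both parameters gives

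$$e^{-8B}\|M(v)\|_F^2\le\langle M(v),\Psi(\theta^*)-\Psi(\hat\theta)\rangle\le2C_0\min\Big\{\sqrt{h(h+NT\|v\|_\star)},\sqrt{H(H+r(v))}\Big\}.$$

The first entry of the minimum and Lemma 2 give $\|v\|_\star\lesssim h/(NT)+\xi_v^2$. The second entry and (a) give $r(v)\lesssim\sqrt{H(H+r(v))}$, so $r(v)\lesssim H\le nL$. In particular, $\xi_v^2\lesssim H/(TF)$.

If $F_k>0$, take $W$ from Lemma 4. Apply Lemma 3, and then (T2) and (T3) at both parameters:

$$T|\xi_v|\,|\langle W,\Gamma\rangle|\lesssim\mu nL+\mu L\sqrt{n(n+r(v))}+\mu\sqrt L\,(r(v)+n)\lesssim\mu nL^{3/2}.$$

Hence $|\xi_v|\lesssim gnL^{5/2}/(TF_k)$. Together, the two bounds give $\xi_v^2\lesssim R$. ∎

### A.1 Reduction to the Interaction Strength

*Proof of Lemma 2.* Put $E=\|M(v)\|_F^2+NT\xi_v^2+h$. The entries of $\Gamma X$ lie in $[-1,1]$, so $\|A_v+\beta_vZ+\eta_vX_-\|_F^2\le2E$. Then (b) gives $NT\eta_v^2\lesssim E$, and therefore $\|A_v+\beta_vZ\|_F^2\lesssim E$. By Assumption 3,
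$$NT\|v\|_\star\lesssim E\lesssim\sqrt{hNT\|v\|_\star}+h+NT\xi_v^2 .$$
Solving this quadratic inequality proves the claim. ∎

### A.2 Comparing Two Parameters

*Proof of Lemma 3.* Write $D=M(v)$, whose entries are at most $8B$ in absolute value. Decompose

$$Q_W=\langle\Psi,W^\circ\Psi\rangle+\sum_t\sum_{i\ne j}W_{ij}\chi_{ijt},\qquad\chi_{ijt}=\tfrac14x_{it}x_{jt}e_{it}e_{jt}\big(e^{4\xi\gamma_{ij}x_{it}x_{jt}}-1\big).$$

We bound the trapezoid error of each part.

Let $\Psi,\Psi'$ be the residual matrices at $\theta,\theta'$, and let $\dot\Psi,\dot\Psi'$ be their derivatives in direction $v$. By symmetry of $W^\circ$, the error of the first part is exactly
$$\langle\Psi'-\Psi-\dot\Psi,\ W^\circ\Psi\rangle+\langle\Psi'-\Psi-\dot\Psi',\ W^\circ\Psi'\rangle .$$
By Taylor's theorem, the $(i,t)$ entry of each left factor has absolute value $\lesssim D_{it}^2$. By (T4) and Cauchy–Schwarz,
$$\sum_{i,t}D_{it}^2|(W^\circ\Psi)_{it}|\le C_0\mu\sqrt L\,\|D\|_F^2+8B\|D\|_F\sqrt{C_0\mu^2nL}\lesssim\mu\sqrt L\,(r(v)+n).$$
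The same bound holds for $\Psi'$.

Along the segment from $\theta$ to $\theta'$, the second derivative of $\chi_{ijt}$ has absolute value
$$\lesssim|\gamma_{ij}|(D_{it}^2+D_{jt}^2)+|\xi_v\gamma_{ij}|(|D_{it}|+|D_{jt}|)+\xi_v^2\gamma_{ij}^2 .$$
We have $\sum_j|W_{ij}\gamma_{ij}|\le\mu\|\Gamma_i\|_2\le\mu$ and $|W_{ij}|\le\mu$. The error of the second part is therefore
$$\lesssim\mu\big(\|D\|_F^2+|\xi_v|\sqrt{TF}\,\|D\|_F+TF\xi_v^2\big)\lesssim\mu\,r(v).\qquad∎$$

### A.3 Removing the Latent Field

*Proof of Lemma 4.* Let $\Lambda=(m-2k)(\lambda_m)_+^2$ be the maximum that defines $\Pi$. The double sum below omits at most $4k$ squared eigenvalues of $\Gamma$, so
$$F_k\le\sum_{\pm}\sum_{j>2k}\big(\lambda_j(\pm\Gamma)\big)_+^2\le2\Lambda(1+\log N)\le2\Lambda L .$$
In particular, $\lambda_m>0$. Comparing diagonals in $\lambda_m^2\Pi\preceq\Gamma^2$ gives $\mu\lambda_m\le g$.

Let $P$ project onto the column space of $\Pi A_v$, and let $W=\Pi-P$. Then $W\in\mathcal W$ and $WA_v=0$. The range of $W$ has dimension at least $m-2k$ and lies in the range of $\Pi$. Thus
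$$\langle W,\varsigma\Gamma\rangle\ge(m-2k)\lambda_m=\frac\Lambda{\lambda_m}\ge\frac{\mu F_k}{2gL}.\qquad∎$$

## B Auxiliary Lemmas

### B.1 Proof Overview

To prove Lemma 1, we represent each $x_t$ as a hidden vector $y_t$ passed through independent bit flips. We prove the required bounds for this independent noise and then condition on $X$. Besides the Hoeffding and Chernoff bounds, we use two published facts.

**Covering** (a consequence of [15, Lemma 3.1]). Any set of $p\times q$ matrices of rank at most $l$ and Frobenius norm at most $a$ contains an $\epsilon$-net of log-cardinality $O(l(p+q)\log(2+a/\epsilon))$.

**Convex distance** (a consequence of [16, Theorem 4.1.1]). If $u$ has independent coordinates in $[-b,b]$ and $\mathcal K$ is convex, then
$$\mathbb E\exp\big(\operatorname{dist}(u,\mathcal K)^2/(16b^2)\big)\le1/\mathbb P(u\in\mathcal K).$$

### B.2 Independent Noise at Any Temperature

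Define $\pi\in(0,1/2)$ by $\pi/(1-\pi)=\tau:=\frac12e^{-16B}$. Put $q(1)=1-\pi$ and $q(-1)=\pi$.

**Lemma 5 (Noise Extraction).** *Let $p$ be a transition law (2) with $\theta\in\Theta$. There is a probability measure $\nu$ on $\{-1,1\}^N$ with $p(x)=\sum_y\nu(y)\prod_iq(x_iy_i)$.*

*Proof.* Let $x^S$ be $x$ with the coordinates in $S$ flipped. Inverting the bit-flip channel in each coordinate shows that the identity holds for the signed measure
$$\nu(x)=\Big(\frac{1-\pi}{1-2\pi}\Big)^N\sum_{S\subseteq[N]}(-\tau)^{|S|}p(x^S),$$
which has total mass one. It remains to show that $\nu(x)>0$.

Fix $x$, with local fields $M_i\in[-4B,4B]$. Put $K_{ij}=4\xi\gamma_{ij}x_ix_j$, so that $\sum_j|K_{ij}|\le4B$. For $I\subseteq[N]$ and $a\in(0,\infty)^I$, define
$$\Xi_I(a)=\sum_{S\subseteq I}\ \prod_{i\in S}(-a_i)\prod_{i<j,\ i,j\in S}e^{K_{ij}} .$$
Then $\nu(x)$ is a positive multiple of $\Xi_{[N]}(a)$ at $a_i=\tau e^{-2x_iM_i}\le\frac12e^{-8B}$.

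Call $a$ *admissible* for $I$ if $a_i\le\frac12\exp(-4B-\sum_{j\in I}|K_{ij}|)$ for all $i\in I$. The vector just given is admissible for $[N]$. We prove by induction on $|I|$ that every admissible $a$ satisfies
$$\Xi_I(a)>0\qquad\text{and}\qquad|\partial\log\Xi_I/\partial\log a_l|\le1\quad\text{for all }l\in I .$$

The case $I=\emptyset$ is trivial. Otherwise, fix any $l\in I$ and put $I'=I\setminus\{l\}$. For $s\in[0,1]$, the vector $a(s)=(a_ie^{sK_{il}})_{i\in I'}$ is admissible for $I'$. By induction, $|\frac d{ds}\log\Xi_{I'}(a(s))|\le4B$. Splitting the sum according to whether $l\in S$ gives
$$\Xi_I(a)=\Xi_{I'}(a(0))\,(1-\zeta),\qquad0<\zeta:=a_l\frac{\Xi_{I'}(a(1))}{\Xi_{I'}(a(0))}\le a_le^{4B}\le\tfrac12 .$$
So $\Xi_I(a)>0$, and $\partial\log\Xi_I/\partial\log a_l=-\zeta/(1-\zeta)\in[-1,0]$. ∎

We may therefore generate $X$ under $\theta^*$ as follows. Given the past, draw $y_t$ from the measure $\nu_t$ that Lemma 5 associates with $p_{\theta^*}(\cdot\mid x_{t-1})$. Then flip each coordinate independently with probability $\pi$ to obtain $x_t$.

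A quantity indexed by $t$ is *predictable* if it is measurable with respect to $\mathcal F_{t-1}=\sigma(x_1,\dots,x_{t-1},y_1,\dots,y_t)$. Put $\varrho=1-2\pi$ and

$$\omega_{it}=\frac{q(-x_{it}y_{it})}{q(x_{it}y_{it})},\qquad u_{it}=\tfrac12x_{it}(1+\omega_{it}),\qquad U=[u_{it}].$$

Given $\mathcal F_{t-1}$, the coordinates of $u_t$ are independent and two-valued, with mean zero and variance $(1-\varrho^2)^{-1}$. They are bounded by $b=1/(2\pi)\lesssim1$. Checking the two values gives

$$x_{it}=\varrho y_{it}+(1-\varrho^2)u_{it},\qquad\omega_{it}=1-2\varrho y_{it}u_{it}.\tag{4}$$

Given all of $X$, the law of $y_t$ is $\nu_t(y)\prod_iq(x_{it}y_i)/p_{\theta^*}(x_t\mid x_{t-1})$. Consequently,
$$\mathbb E\Big[\prod_{i\in S}\omega_{it}\,\Big|\,X\Big]=\frac{p_{\theta^*}(x_t^S\mid x_{t-1})}{p_{\theta^*}(x_t\mid x_{t-1})}.$$
At $\theta^*$, and for $i\ne j$, this yields

$$e_{it}=\mathbb E[\omega_{it}|X],\quad e_{ijt}=\mathbb E[\omega_{it}\omega_{jt}|X],\quad\Psi_{it}=\mathbb E[u_{it}|X],\quad\Psi_{ijt}=\mathbb E[u_{it}u_{jt}|X].\tag{5}$$

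The next lemma adapts the standard random-subset decoupling argument [17, §6.1].

**Lemma 6 (Self-Normalized Bound).** *Let $f_t=a_t+G_tu_t$ and $f'_t=a'_t+G'_tu_t$, with predictable coefficients. Write $G_{t,i}$ for row $i$ of $G_t$. Consider either of the following pairs.*

*(i)* $\displaystyle S=\sum_t\Big(\langle f_t,u_t\rangle-\frac{\operatorname{tr}G_t}{1-\varrho^2}\Big)$ *and* $\displaystyle V=\sum_t\big(\|f_t\|_2^2+\|G_t\|_F^2\big)$.

*(ii)* $\displaystyle S=\sum_{i,t}u_{it}f_{it}f'_{it}$ *and* $\displaystyle V=\sum_{i,t}\big(f_{it}^2+\|G_{t,i}\|_2^2\big)\big(f_{it}'^2+\|G'_{t,i}\|_2^2\big)$, *where $G_t$ and $G'_t$ have zero diagonals.*

*If $V\le\bar V$ for a constant $\bar V$, then for every $\ell\ge1$ we have $|S|\lesssim\sqrt{\ell(1+V)}$, except with probability $2(1+\log_2(1+\bar V))e^{-\ell}$.*

*Proof.* Start with (ii). Fix $t$, condition on $\mathcal F_{t-1}$, and drop $t$ from the notation. Let $J,J'$ be independent uniform subsets of $[N]$, and let $u_J$ be $u$ with the coordinates outside $J$ set to zero. Define
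$$c_i=4\cdot\mathbf 1\{i\notin J\cup J'\}\,(a+2Gu_J)_i\,(a'+2G'u_{J'})_i .$$
For fixed $u$, the three factors are independent because the diagonals vanish. Hence
$$\mathbb E_{J,J'}c_i=f_if'_i,\qquad\mathbb E_{J,J'}c_i^2\le4b^4(f_i^2+\|G_i\|_2^2)(f_i'^2+\|G'_i\|_2^2).$$

Given $J$, $J'$ and $u_{J\cup J'}$, the $c_i$ are constants that vanish on $J\cup J'$. Hoeffding's lemma gives, for all real $\lambda$,
$$\mathbb E\exp\Big(\lambda\sum_ic_iu_i-\tfrac12\lambda^2b^2\sum_ic_i^2\Big)\le1 .$$
Apply Jensen's inequality over $J,J'$ and iterate over $t$. This gives $\mathbb E\exp(\lambda S-2b^6\lambda^2V)\le1$.

Now apply Markov's inequality with $\lambda=\pm\sqrt{\ell/2^j}$ for each integer $0\le j\le\log_2(1+\bar V)$. Outside an event of the stated probability, $|S|\le2b^6|\lambda|V+\ell/|\lambda|$ for all these $\lambda$. Choosing $j$ with $2^j\le1+V<2^{j+1}$ proves (ii).

For (i), note that $u_i$ is two-valued and centered, so $u_i^2=(1-\varrho^2)^{-1}+\kappa_iu_i$ for a predictable $|\kappa_i|\le2b$. The summand of $S$ is thus $\sum_iu_i\tilde f_i$, where $\tilde f_i=f_i+G_{ii}(\kappa_i-u_i)$. The linear part of $\tilde f$ is $G^\circ$, and $|\tilde f_i|\le|f_i|+3b|G_{ii}|$. The exponential inequality for (ii), with $f'\equiv1$, therefore holds for this pair $(S,V)$ with a larger constant $\lesssim1$. Conclude as before. ∎

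### B.3 Proof of Lemma 1

Let $W$ be $\Gamma$ or an orthogonal projection, possibly the identity $I$. Suppose its rows have norm at most $w\le1$. For $v\in\Delta$ and $D=M(v)$, define

$$\begin{aligned}
S_0(W)&=\langle U,W^\circ U\rangle,\\
S_1(W,v)&=\langle WD,U\rangle-T\xi_v\langle W,\Gamma\rangle,\\
S_2(W,v)&=\textstyle\sum_{i,t}W_{ii}D_{it}u_{it},\\
S_3(W,v)&=\textstyle\sum_{i,t}u_{it}\,y_{it}D_{it}\,(W^\circ U)_{it},\\
S_4(W,v)&=\textstyle\xi_v\sum_t\sum_{i\neq j}W_{ij}\gamma_{ij}(\omega_{it}\omega_{jt}-1).
\end{aligned}$$

The derivative of $\Psi_{ijt}$ in direction $v$ is
$$-\tfrac12D_{it}x_{jt}(e_{it}+e_{ijt})-\tfrac12D_{jt}x_{it}(e_{jt}+e_{ijt})+\xi_v\gamma_{ij}e_{ijt}.$$
By (5), at $\theta^*$ this equals
$$\mathbb E\big[-D_{it}\omega_{it}u_{jt}-D_{jt}\omega_{jt}u_{it}+\xi_v\gamma_{ij}\omega_{it}\omega_{jt}\,\big|\,X\big].$$
Using (4) and (5), we obtain

$$\begin{gathered}\langle M(v),\Psi(\theta^*)\rangle=\mathbb E[S_1(I,v)\mid X],\qquad Q_W(\theta^*)=\mathbb E[S_0(W)\mid X],\\ \dot Q_W(\theta^*;v)+T\xi_v\langle W,\Gamma\rangle=\mathbb E[-2S_1+2S_2+4\varrho S_3+S_4\mid X].\end{gathered}\tag{6}$$

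By (4), column $t$ of $D$ is a predictable vector plus $(1-\varrho^2)\xi_v\Gamma u_t$. By (4) and symmetry,
$$S_4=-2\varrho\xi_v\sum_{i,t}u_{it}y_{it}\sum_jW_{ij}\gamma_{ij}(1+\omega_{jt}),$$
and $\sum_j|W_{ij}\gamma_{ij}|\le w\|\Gamma_i\|_2$. For fixed $(W,v)$, Lemma 6(ii) therefore applies to $S_3$, and Lemma 6(i) applies to the other four statistics. Up to constants, their normalizers are at most

$$\begin{gathered}V_0=\|W^\circ U\|_F^2+T\|W\|_F^2,\qquad V_1=\|WD\|_F^2+TF\xi_v^2\le r(v),\qquad V_2=V_4=w^2r(v),\\ V_3=\sum_{i,t}\big(D_{it}^2+\xi_v^2\|\Gamma_i\|_2^2\big)\big((W^\circ U)_{it}^2+w^2\big).\end{gathered}$$

Every $|S_j|$ and every $V_j$ is deterministically $\lesssim NT$. Put $\delta_0=\delta/(20NT)$, so that $\log(1/\delta_0)\le3L$. Consider any fixed family of at most $e^\ell$ pairs from Lemma 6 with $V\lesssim NT$. By a union bound, with probability at least $1-\delta_0$ they all satisfy

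$$|S|\lesssim\sqrt{(\ell+L)(1+V)}.\tag{7}$$

Steps 1–5 use fewer than twenty events, each failing with probability at most $\delta_0$. Let $\mathcal G$ be their intersection.

*Step 1: Basic bounds.* Apply (7) to $\langle A,U\rangle$ over a $\frac14$-net of the matrices $A$ with rank at most $2k$ and $\|A\|_F\le1$. Here $\ell\lesssim n$ and $V\le1$. The difference between such a matrix and its net point is a sum of two matrices of rank at most $2k$ and norm at most $\frac14$. The supremum is thus at most twice the maximum over the net, and

$$|\langle A,U\rangle|\lesssim\sqrt h\,\|A\|_F\qquad\text{whenever }\operatorname{rank}A\le2k.\tag{8}$$

Applying (7) to $\langle Z,U\rangle$, $\langle\Gamma X,U\rangle$ and $\langle X_-,U\rangle$ bounds each by a constant times $\sqrt{LNT}$. Hence, for all $v\in\Delta$,

$$|S_1(I,v)|\lesssim\sqrt{hNT\|v\|_\star}.\tag{9}$$

Next take $f_t=\Gamma^2u_t$ in Lemma 6(i). Then (7) gives $\|\Gamma U\|_F^2\lesssim TF+\sqrt{L(1+\|\Gamma U\|_F^2+TF)}$. Solving this, and then applying (7) to $S_0(\Gamma)$, gives

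$$\|\Gamma U\|_F^2\lesssim TF+L,\qquad|S_0(\Gamma)|\lesssim\sqrt{L(TF+L)}.\tag{10}$$

*Step 2: Uniformity in $v$, and part (a).* The statistics $S_1(I,v)$ and $S_1(\Gamma,v),\dots,S_4(\Gamma,v)$ have normalizers $\lesssim r(v)$, since $|(\Gamma U)_{it}|\le b$. Take a $1/T$-net of $\Delta$ in the norm $\|\cdot\|_\star^{1/2}$. Its log-cardinality is $\lesssim n\log T$.

These statistics are linear in $v$ and have absolute value $\lesssim NT\|v\|_\star^{1/2}$. Also, $\sqrt r$ is a seminorm with $r(v)\lesssim NT\|v\|_\star$. Moving to a net point therefore changes each statistic by $\lesssim N\lesssim H$, and changes $\sqrt r$ by $\lesssim\sqrt H$. By (7), for all $v\in\Delta$,

$$|S_1(I,v)|+\sum_{j=1}^4|S_j(\Gamma,v)|\lesssim\sqrt{H(H+r(v))}.\tag{11}$$

Now $TF\xi_v^2=\xi_v\langle D,\Gamma U\rangle-\xi_vS_1(\Gamma,v)$ and $\|D\|_F^2\le\|D\|_F\sqrt{r(v)}$. So (10) and (11) give
$$r(v)+H\lesssim\big(\|D\|_F+\sqrt H\big)\sqrt{r(v)+H},$$
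which is (a).

*Step 3: Part (b).* Let $s=h/(NT)$, and let $s_0=e^{-O(B)}$ be a sufficiently small constant. If $s\ge s_0$, then (b) follows from $|\eta_v|\le2B$. Otherwise, take a $\sqrt s$-net of $\Delta$ in $\|\cdot\|_\star^{1/2}$. Its log-cardinality is $\lesssim NTs\log(2+1/s)$.

Fix a net point $v$ and a pair $(i,t)$ with $t\ge2$. For one deterministic choice of the sign $x_{i,t-1}$, entry $(i,t)$ of $A_v+\beta_vZ+\eta_vX_-$ has absolute value at least $|\eta_v|$. Given $\mathcal F_{t-2}$, the coordinates of $x_{t-1}$ are independent and take each sign with probability at least $\pi$. The number of such entries therefore stochastically dominates $\mathrm{Bin}(N(T-1),\pi)$. It is at least $\pi NT/4$, except with probability $e^{-\pi NT/16}$.

For small $s_0$, the union bound over the net is at most $e^{-\pi NT/32}\le\delta_0$, because $L\le s_0NT$. This proves (b) on the net. Moving off the net changes both $\sqrt{NT}\,\eta_v$ and $\|A_v+\beta_vZ+\eta_vX_-\|_F$ by $O(\sqrt h)$, so (b) holds on $\Delta$.

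If $F_k=0$, skip to Step 6. In Steps 4 and 5 we use $(NT)^{-2}$-nets of three sets:

- the projections $P$ defining $\mathcal W$, viewed as $m\times m$ matrices, in Frobenius norm, with log-cardinality $\lesssim kmL\le\mu^2nL$;
- the set $\Delta$, in $\|\cdot\|_\star^{1/2}$, with log-cardinality $\lesssim nL$;
- the set $\{v\in\Delta:A_v=0\}$, in the same norm, with log-cardinality $\lesssim L$.

Each $S_j$ and $V_j$, and the left side of (12) below, is Lipschitz in these norms with constant $\lesssim(NT)^2$. Moving off the nets thus changes them by $\lesssim1$, which is absorbed by (3).

*Step 4: Entrywise control.* Put $a=2b\mu\sqrt L$. Fix $W\in\mathcal W$ and let $\mathcal K=\{u:\|W^\circ u\|_\infty\le a\}$. Hoeffding's inequality gives
$$\mathbb P(u_t\notin\mathcal K\mid\mathcal F_{t-1})\le2Ne^{-2L}\le1/(2T).$$
Since $W$ and its diagonal part are positive semidefinite contractions, $\|W^\circ\|_{\rm op}\le1$. Hence $\sum_i(|(W^\circ u_t)_i|-a)_+^2\le\operatorname{dist}(u_t,\mathcal K)^2$. Iterating the convex distance inequality over $t$ gives
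$$\mathbb E\exp\Big(\frac1{16b^2}\sum_{i,t}\big(|(W^\circ U)_{it}|-a\big)_+^2\Big)\le\Big(1-\frac1{2T}\Big)^{-T}\le2 .$$
Markov's inequality and a union bound over the net now give, for all $W\in\mathcal W$,

$$\sum_{i,t}\big(|(W^\circ U)_{it}|-a\big)_+^2\lesssim\mu^2nL.\tag{12}$$

*Step 5: The projected statistics.* Write $S_0(W)=S_0(\Pi)-S_0(P)$.

For $\Pi$, (12) and $m\le\mu^2N$ give $V_0\lesssim\mu^2L(NT+n)\lesssim\mu^2Ln^2$, and we apply (7) with $\ell=0$. For $P$, taking $A=PU$ in (8) gives $\|PU\|_F^2\lesssim h$. Hence $V_0\lesssim h+kT\lesssim nL$, and we apply (7) with $\ell\lesssim\mu^2nL$. Together, these give

$$|S_0(W)|\lesssim\mu nL\qquad\text{for all }W\in\mathcal W.\tag{13}$$

Next apply (7) to $S_1(W,v)$ over $W\in\mathcal W$ and those $v$ with $A_v=0$. Here $\ell\lesssim\mu^2nL$. If $WA_v=0$, replacing $A_v$ by zero changes neither $S_1$ nor $V_1$. Therefore

$$|S_1(W,v)|\lesssim\mu\sqrt{nL(1+r(v))}\qquad\text{whenever }WA_v=0.\tag{14}$$

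This is the step at which the entropy of the latent field is avoided.

Finally, take $w=\mu$. The first factor in each term of $V_3$ is $\lesssim1$, and these factors sum to $r(v)$. So (12) gives $V_3\lesssim\mu^2L(r(v)+n)$. The same bound holds for $V_2$ and $V_4$. Applying (7) with $\ell\lesssim nL$ gives, for all $W\in\mathcal W$ and $v\in\Delta$,

$$|S_2|+|S_3|+|S_4|\lesssim\mu L\sqrt{n(n+r(v))}.\tag{15}$$

*Step 6: Conditioning on $X$.* We have $\mathbb P(\mathcal G^c)\le\delta/(NT)$. By Markov's inequality, with probability at least $1-\delta$ the observed $X$ satisfies $\mathbb P(\mathcal G^c\mid X)\le1/(NT)$. Fix such an $X$.

Statements (a) and (b) depend only on $X$ and hold on $\mathcal G$, which has positive conditional probability. So they hold for this $X$.

The right sides of (9)–(15) depend only on $X$, and the left sides are always $\lesssim NT$. These bounds thus pass to conditional expectations with an additive error $\lesssim1$, which (3) and $L\ge2$ absorb. By (6):

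- (9) and (11) give (T1);
- (13) gives (T2);
- (14) and (15) give (T3);
- (10) and (11) give (c).

The left side of (12) is convex in $U$, and $\Psi(\theta^*)=\mathbb E[U\mid X]$. Jensen's inequality therefore gives (T4), provided $C_0\ge2b$. No constant in this proof depends on $C_0$ or on Assumption 3, so a universal $c_0$ suffices. ∎

## C Proof of Theorem 2

Work on the event of Lemma 1. As a function of $M_{it}$, the corresponding summand of $\mathcal L$ has first derivative $-\Psi_{it}$ and second derivative $e_{it}\in[e^{-8B},e^{8B}]$. Thus, for $\theta^*+v\in\Theta$,

$$\tfrac12e^{-8B}\|M(v)\|_F^2\le\mathcal L(\theta^*+v)-\mathcal L(\theta^*)+\langle M(v),\Psi(\theta^*)\rangle\le\tfrac12e^{8B}\|M(v)\|_F^2.\tag{16}$$

*Step 1: The first fit.* Let $v=\check\theta-\theta^*$. Since $\mathcal L(\check\theta)\le\mathcal L(\theta^*)$, (16) and (T1) give $\|M(v)\|_F^2\lesssim\sqrt{H(H+r(v))}$. By (a), $r(v)\lesssim H$.

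*Step 2: The correction.* Let $D=M(v)$. Along the segment from $\theta^*$ to $\check\theta$, the second derivative of $\Psi_{ijt}$ has absolute value $\lesssim D_{it}^2+D_{jt}^2+\xi_v^2\gamma_{ij}^2$. Since $\sum_j|\gamma_{ij}|\le1$, Taylor's theorem gives
$$|Q_\Gamma(\check\theta)-Q_\Gamma(\theta^*)-\dot Q_\Gamma(\theta^*;v)|\lesssim r(v).$$
By (c), $|Q_\Gamma(\check\theta)+TF(\check\xi-\xi^*)|\lesssim\sqrt{LTF}+H$. Clipping cannot increase the error, so
$$(\bar\xi-\xi^*)^2\lesssim\frac L{TF}+\Big(\frac H{TF}\Big)^2 .$$

*Step 3: The second fit.* Now let $v=\bar\theta-\theta^*$ and $v'=(0,0,\xi_v,0)$. The point $\theta^*+v'$ is feasible for the second fit, so $\mathcal L(\theta^*+v)\le\mathcal L(\theta^*+v')$. Apply (16) and (T1) to both $v$ and $v'$, using $\|v'\|_\star\le\|v\|_\star$ and $\|M(v')\|_F^2\le NT\xi_v^2$. This gives
$$\|M(v)\|_F^2\lesssim\sqrt{h(h+NT\|v\|_\star)}+NT\xi_v^2 .$$
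Lemma 2 and Step 2 complete the proof. ∎

## D Proof of Theorem 3

Throughout, $\beta=\eta=0$.

*Part (i).* We use Assouad's method with $\xi=0$. The outcomes are then independent, so by transposition we may assume $N\ge T$. Take $k$ disjoint blocks of $l=\lfloor T/k\rfloor$ time steps, and let $a=1/(2\sqrt l)$. For independent uniform signs $s_{ij}$, set $A_{it}=as_{ij}$ when $t$ is in block $j$, and $A_{it}=0$ outside the blocks. This parameter lies in $\Theta$.

The laws corresponding to sign arrays that differ in one place have Kullback–Leibler divergence $2la\tanh a\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any guess of $s_{ij}$ is therefore wrong with probability at least $1/4$.

Guess $s_{ij}$ by the sign of the corresponding block average of $\hat A$. The number of errors is at most $Nk$ and has mean at least $Nk/4$. It is thus at least $Nk/8$ with probability at least $1/7$. Each error contributes at least $la^2=1/4$ to $\|\hat A-A\|_F^2$. For some choice of signs, then, $\|\hat A-A\|_F^2\ge Nk/32\ge n/64$ with probability at least $1/7$.

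*Part (ii).* Take $A=0$, and compare $\xi=0$ with $\xi_1=\frac13\min\{1,(TF)^{-1/2}\}$. Let $x,x'$ be independent uniform sign vectors, and let $z,z'$ be independent standard Gaussian vectors. The decoupling inequality [17, Theorem 6.1.1] states that $\mathbb E\phi(x^\top\Gamma x)\le\mathbb E\phi(4x^\top\Gamma x')$ for convex $\phi$. Using it, and then $\cosh s\le e^{s^2/2}$ twice, gives
$$\mathbb Ee^{\xi_1x^\top\Gamma x/2}\le\mathbb Ee^{2\xi_1z^\top\Gamma z'}=\prod_j(1-4\xi_1^2\sigma_j^2)^{-1/2}\le e^{4\xi_1^2F}.$$
The two trajectory laws thus satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\xi_1})=T\log\mathbb Ee^{\xi_1x^\top\Gamma x/2}\le4/9,$$
so their total variation distance is at most $1/2$. Under one of them, $|\hat\xi-\xi^*|\ge\xi_1/2$ with probability at least $1/4$.

*Part (iii).* We use the Hubbard–Stratonovich transformation. Let $\mathbb P_1$ be the law with $A=0$ and $\xi=1/2$. Under $\mathbb P_1$, the clique–time cells are independent. Each has law proportional to $\exp(s^2/(4d))$, where $s$ is the sum of its spins.

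Given the spins, draw $a\sim\mathcal N(s/(2d),1/(2d))$ independently in each cell. The joint density in a cell is proportional to $\exp(-da^2+as)$. Given $a$, the spins are therefore independent with common field $a$. This exhibits $\mathbb P_1$ as a mixture of models with $\xi=0$ and a random matrix $A$. The rows of $A$ agree within each clique, so $\operatorname{rank}A\le k$.

Since $|s/(2d)|\le3/4$, the probability that some entry of $A$ lies outside $[-1,1]$ is at most $2kTe^{-d/16}\le1/3$. If $\mathbb P_1(\hat\xi\le1/4)\ge1/3$, the claim holds under $\mathbb P_1$. Otherwise, with probability at least $1/3$, we have both $\hat\xi>1/4$ and $(A,0,0,0)\in\Theta$. The claim then holds under some parameter of this form. ∎
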